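\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\bnorm}[1]{\Vert #1\Vert_{\mathrm{b}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lem]{Remark}

\title{Exact best rank-one approximation ratios\\ and the separable ball for nine or more parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the exact worst-case quality of approximation of a traceless Hermitian tensor of order $d\geq 9$ by a positive rank-one tensor. Equivalently, we show that for $d\geq 9$ parties the largest Frobenius ball of fully separable operators around the identity has radius $\sqrt{2^d/(\lceil 3^d/4\rceil+1)}$, whatever the local dimensions $n_j\geq 2$ are. For equal local dimensions $n\geq 3$ the published bounds are exponentially far apart. The same formula holds for every $d\geq 2$ if the two smallest dimensions have product at most $6$, and in all other cases it is correct up to a factor of $1.18$. We also find the exact best rank-one approximation ratio of real $3\times\dots\times 3$ and $7\times\dots\times 7$ tensors of every order.
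\end{abstract}

\section{Introduction}

Rank-one tensors are the building blocks of tensor decompositions in data analysis, and they describe the unentangled pure states of quantum theory. In both subjects one wants to know how much of an arbitrary tensor can be captured by a single such block.

Let $\mathbb{K}=\R$ or $\C$ and $\bn=(n_1,\dots,n_d)$. We endow $\mathbb{K}^{\bn}=\mathbb{K}^{n_1}\otimes\dots\otimes\mathbb{K}^{n_d}$ with \emph{the Frobenius product} $\langle\cdot,\cdot\rangle$ and its norm $\Vert\cdot\Vert$. \emph{The spectral norm} $\Vert T\Vert_\infty$ is the maximum of $\vert\langle T,x^1\otimes\dots\otimes x^d\rangle\vert$ over unit vectors $x^j$, and the squared distance from $T$ to the rank-one tensors is $\Vert T\Vert^2-\Vert T\Vert_\infty^2$. The worst case is therefore measured by \emph{the best rank-one approximation ratio} \cite{Qi}
\begin{align}\label{eq:ratio}
\cA(\mathbb{K}^{\bn})\ :=\ \min_{T\neq 0}\frac{\Vert T\Vert_\infty}{\Vert T\Vert}.
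\end{align}
By duality, this is also the radius of the largest ball inside the convex hull of the unit rank-one tensors. Using random tensors, Kozhasov and Tonelli-Cueto \cite{KT} proved that
\begin{align}\label{eq:KT}
n^{-\frac{d-1}{2}}\ \leq\ \cA(\mathbb{K}^{\bn})\ \leq\ 10\sqrt{d\ln d}\ n^{-\frac{d-1}{2}},\qquad \bn=(n,\dots,n),\quad n\geq 2,\ d\geq 3,
\end{align}
and they gave analogous bounds for (partially) symmetric tensors. They point out that exact values are mostly unknown and that finding them is related to composition algebras.

In this work we find exact values in two settings, the main one being that of Hermitian tensors. In both, the extremal tensors are built from composition algebras, and the proof of their optimality is topological.

\subsection{Hermitian tensors}

Let $\Herm(\bn)=\Herm(n_1)\otimes\dots\otimes\Herm(n_d)$ be the real space of Hermitian operators on $\C^{\bn}$, whose elements we call \emph{Hermitian tensors of order $d$}. We write $N:=n_1\cdots n_d$ and $\langle H,H'\rangle=\tr(HH')$, and we denote by $\Herm_0(\bn)$ the subspace of traceless operators. \emph{A positive rank-one tensor} is an operator $\lambda zz^*$, where $\lambda\geq 0$ and $z=z^1\otimes\dots\otimes z^d$ is a unit product vector. The squared distance from $H\in\Herm_0(\bn)$ to such tensors is $\Vert H\Vert^2-(\max_z\langle z,Hz\rangle)^2$. So the counterpart of \eqref{eq:ratio} is
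\begin{align}\label{eq:hratio}
\cA(\Herm_0(\bn))\ :=\ \min_{H\in\Herm_0(\bn)\setminus\{0\}}\ \frac{\max_z\,\langle z,Hz\rangle}{\Vert H\Vert}.
\end{align}
Sums of positive rank-one tensors are called \emph{(fully) separable}. By the same duality as above, \eqref{eq:hratio} is the radius of the largest ball of separable states around the maximally mixed state $I/N$. It is customary to state results in terms of the equivalent quantity (see Lemma~\ref{lem:duality})
\begin{align*}
r(\bn)\ :=\ \max\{r\,:\,I+X\text{ is separable for all }X\in\Herm(\bn)\text{ with }\Vert X\Vert\leq r\}.
\end{align*}

The study of this \emph{separable ball} goes back to \cite{ZHSL} and to the question of whether NMR experiments produce entanglement \cite{BCJLPS}. Gurvits and Barnum \cite{GB02} showed that $r(n_1,n_2)=1$ for all $n_1,n_2$. For more parties they proved in \cite{GB03,GB05} that
\begin{align}\label{eq:GB}
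r(\bn)\ \geq\ \Big(\frac12\Big)^{\frac d2-1},\qquad r(n,\dots,n)\ \geq\ \Big(\frac{n}{2n-1}\Big)^{\frac d2-1}.
\end{align}
For qubits, that is, for $n=2$, the second exponent is optimal by a result of Aubrun and Szarek \cite{AS}. In this case Hildebrand \cite{H06,H07} narrowed the gap to a factor of at most $\sqrt{34/27}$. His upper bound, which passes to all larger dimensions, reads
\begin{align}\label{eq:cd}
r(\bn)\ \leq\ \frac{1}{\sqrt{c_d}},\qquad\text{where}\quad c_d\ :=\ \frac{\lceil 3^d/4\rceil+1}{2^d}.
\end{align}
For $n\geq 3$ the bounds \eqref{eq:GB} and \eqref{eq:cd} differ by a factor that is exponential in $d$, and closing the gap is posed as an open problem in \cite[Sect.~III]{GB05}. To our knowledge, the exact radius has not been published for any system of three or more parties, see also \cite{ZD}.

Our main theorem shows that, from nine parties on, \eqref{eq:cd} is an equality for all local dimensions.

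\begin{theo}\label{thm:main}
Let $d\geq 2$ and $2\leq n_1\leq\dots\leq n_d$. If $d\geq 9$, or if $n_1n_2\leq 6$, then
\begin{align}\label{eq:main}
r(\bn)\ =\ \sqrt{\frac{2^d}{\lceil 3^d/4\rceil+1}},\qquad \cA(\Herm_0(\bn))\ =\ \frac{1}{\sqrt{N(Nc_d-1)}}.
\end{align}
Moreover, for $d\geq 9$ every minimizer in \eqref{eq:hratio} is a positive multiple of $I/N-W$, where $W$ is supported on $U_1\otimes\dots\otimes U_d$ for some planes $U_j\subseteq\C^{n_j}$. For $d\leq 8$ and arbitrary $\bn$ we have
\begin{align}\label{eq:rest}
\Big(\frac{8}{11}\Big)^{\frac d2-1}\ \leq\ r(\bn)\ \leq\ \frac{1}{\sqrt{c_d}}.
\end{align}
\end{theo}

The values of $c_d$ for $d=2,\dots,9$ are
\[
1,\quad 1,\quad \tfrac{11}{8},\quad \tfrac{31}{16},\quad \tfrac{23}{8},\quad \tfrac{137}{32},\quad \tfrac{821}{128},\quad \tfrac{2461}{256}.
\]
Whenever \eqref{eq:main} applies, every state $\varrho$ with $\tr\varrho^2\leq 1/(N-c_d^{-1})$ is fully separable. For $\bn=(2,2,n)$ and $\bn=(2,3,n)$ this condition is $\tr\varrho^2\leq 1/(N-1)$, exactly as for two parties.

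\begin{remark}\label{rem:open}
We do not know whether \eqref{eq:main} holds when $3\leq d\leq 8$ and $n_1n_2>6$. There the two bounds in \eqref{eq:rest} differ by a factor of at most $\sqrt{11/8}<1.18$. Our proof shows that all these cases would follow from the single statement that $r(n_1,n_2,n_3)=1$ in all dimensions.
\end{remark}

\subsection{Real general tensors}

Over the reals and for $d\geq 3$, the lower bound in \eqref{eq:KT} is attained exactly when $n=2,4$ or $8$, see \cite{LNSU}. For $n=3$ the ratio is known to be $1/\sqrt7$ when $d=3$ \cite{KP,H06} and $1/\sqrt{21}$ when $d=4$ \cite{H07}. The simplest form of our argument gives the following counterpart of these facts for odd $n$ and all $d$.

\begin{theo}\label{thm:real}
For any $d\geq 3$, any odd $n\geq 3$ and $\bn=(n,\dots,n)$ we have
\begin{align}\label{eq:real}
\cA(\R^{\bn})\ \geq\ \left\lceil\frac{n^d}{n+1}\right\rceil^{-\frac12},
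\end{align}
with equality if and only if $n=3$ or $n=7$.
\end{theo}

Our proofs add one tensor factor at a time, as in \cite{GB03,GB05}. For $d=3$, Hildebrand \cite[Lemma~3.6]{H06} improves on this recursion by using that every plane of real square matrices of odd size contains a non-zero singular matrix. We construct a substitute for the sign of the determinant in every even order, as the degree of a map between spheres. This settles the real case and the case of qubits. We then show that an extremal Hermitian tensor either uses only two dimensions of a given factor, or gains at most $11/8$ from that factor. Since $c_d/c_{d-1}\to 3/2$, the second alternative is impossible for large $d$.

\subsection*{Organization}
Section~\ref{sec:prelim} contains the dual form of the problem and the topological lemma. We recall the extremal tensors in Section~\ref{sec:upper}. In Section~\ref{sec:lower} we prove the lower bounds for real tensors, for small orders and for qubits. In Section~\ref{sec:large} we pass to arbitrary dimensions and finish the proof of Theorem~\ref{thm:main}. The appendix excludes equality in \eqref{eq:real} for $n\neq 3,7$.

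\section{Preliminaries}\label{sec:prelim}

Here we fix the notation and prove two auxiliary lemmas. The Euclidean norm of a vector is denoted by $\vert\cdot\vert$. Eigenvalues are always counted with multiplicity.

\subsection{Hermitian tensors and block-positive operators}

An operator $W\in\Herm(\bn)$ is \emph{block-positive} if $\langle z,Wz\rangle\geq 0$ for all product vectors $z$. These operators form a closed convex cone $\cP(\bn)$, which is dual to the closed cone of separable operators. The mean of $\langle z,Wz\rangle$ over unit product vectors is $\tr W/N$, and the operators $zz^*$ span $\Herm(\bn)$. Hence the trace is positive on $\cP(\bn)\setminus\{0\}$, and we may define
\begin{align}\label{eq:R}
R(\bn)\ :=\ \max\{\Vert W\Vert^2\,:\,W\in\cP(\bn),\ \tr W=1\}.
\end{align}
This number does not depend on the order of the $n_j$.

\begin{lem}\label{lem:duality}
We have $r(\bn)^{-2}=R(\bn)$ and $\cA(\Herm_0(\bn))^{-2}=N(NR(\bn)-1)$. The minimizers in \eqref{eq:hratio} are the positive multiples of $I/N-W$, where $W$ is a maximizer in \eqref{eq:R}.
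\end{lem}

\begin{proof}
By duality, $I+X$ is separable for all $X$ with $\Vert X\Vert\leq r$ if and only if $\tr W\geq r\Vert W\Vert$ for all $W\in\cP(\bn)$. Next, the map $H\mapsto W=(I-H)/N$ is a bijection from the set of traceless $H$ with $\max_z\langle z,Hz\rangle\leq 1$ onto the set of $W\in\cP(\bn)$ with $\tr W=1$. Under this map $\Vert H\Vert^2=N^2\Vert W\Vert^2-N$.
\end{proof}

Write $\bn=(n_1,\bn')$. For $H\in\Herm(\bn)$ and $Y\in\Herm(n_1)$ we define \emph{the slice}
\begin{align*}
H(Y)\ :=\ \tr_1\big((Y\otimes I)H\big)\ \in\ \Herm(\bn'),
\end{align*}
where $\tr_1$ is the partial trace over the first factor. Then $\Vert H\Vert^2=\sum_Y\Vert H(Y)\Vert^2$, the sum being over an orthonormal basis of $\Herm(n_1)$. If $W\in\cP(\bn)$ and $Y\succeq 0$, then $W(Y)\in\cP(\bn')$. \emph{The marginal} of $W$ on the first factor is the matrix $\rho\succeq 0$ such that $\tr(\rho Y)=\tr W(Y)$ for all $Y$. When two factors are involved, we write $H(Y,\cdot)$, $H(\cdot,Y')$ and $H(Y,Y')$ for the slices along the first factor, the second factor and both. We use the same notation for slices of real tensors.

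\subsection{Signed sets}

Let $E$ be a finite-dimensional real vector space. We call a subset $\Omega=-\Omega$ of $E$ \emph{signed} if there is a continuous map $\varepsilon:\Omega\to\{\pm1\}$ with $\varepsilon(-v)=-\varepsilon(v)$. In other words, $\Omega$ has Krasnosel'skii genus at most one. The empty set is signed, and so is every symmetric subset of a signed set.

\begin{lem}\label{lem:sign}
Let $\Omega\subseteq E$ be signed.
\begin{enumerate}
\item Let $L$ be a linear map from a Euclidean space to $E$, and let $q$ be a quadratic form on this space such that $q(y)>0$ implies $Ly\in\Omega$. Then $q$ has at most one positive eigenvalue.
\item Let $n\geq 3$ be odd, let $F$ be a finite-dimensional real vector space and let $(H,x,y)\mapsto H(x,y)$ be a trilinear map $F\times\R^n\times\R^n\to E$. For $i=1,2$ let $q^i_{H,x}$ be quadratic forms on $\R^n$ that depend continuously on $(H,x)\in F\times\Sph^{n-1}$ and satisfy $q^i_{-H,x}=q^i_{H,-x}=q^i_{H,x}$. Assume that for unit vectors $x,y$ each of the inequalities $q^1_{H,x}(y)>0$ and $q^2_{H,y}(x)>0$ implies $H(x,y)\in\Omega$. Put
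\[
\mathcal{U}_i\ :=\ \{H\in F\,:\,q^i_{H,x}\text{ has a positive eigenvalue for every }x\in\Sph^{n-1}\}.
\]
Then $\mathcal{U}_1\cup\,\mathcal{U}_2$ is signed.
\end{enumerate}
\end{lem}

\begin{proof}
If $q$ were positive definite on a plane, then $y\mapsto\varepsilon(Ly)$ would be a continuous odd map from a circle to $\{\pm1\}$. This proves the first claim.

For the second claim, note that $\mathcal{U}_1$ and $\mathcal{U}_2$ are symmetric, and that they are open because the sphere is compact. Let $H\in\mathcal{U}_1$. By the first claim, the largest eigenvalue of $q^1_{H,x}$ is simple. Exactly one of its two unit eigenvectors $y$ satisfies $\varepsilon(H(x,y))=1$, and we denote it by $\Theta^1_H(x)$. This vector depends continuously on $(H,x)$, and
\[
\Theta^1_H(-x)\ =\ -\Theta^1_H(x)\ =\ \Theta^1_{-H}(x).
\]
By Borsuk's theorem \cite[Prop.~2B.6]{Hatcher}, an odd self-map of a sphere has odd degree. So $\deg\Theta^1_H$ is a non-zero locally constant function of $H$. Since $n$ is odd, the antipodal map of $\Sph^{n-1}$ has degree $-1$, and hence $\deg\Theta^1_{-H}=-\deg\Theta^1_H$. For $H\in\mathcal{U}_2$ we define $\Theta^2_H$ in the same way, so that $\varepsilon(H(\Theta^2_H(y),y))=1$.

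Let now $H\in\mathcal{U}_1\cap\,\mathcal{U}_2$. If $y=\Theta^1_H(x)$ and $\Theta^2_H(y)=-x$, then $\varepsilon(H(x,y))=1=\varepsilon(H(-x,y))$, which is impossible. Thus $\Theta^2_H\circ\Theta^1_H$ sends no point to its antipode and is homotopic to the identity. The product of the two degrees is then $1$, so they coincide. Therefore the sign of the degree is a well-defined continuous odd function on $\mathcal{U}_1\cup\,\mathcal{U}_2$.
\end{proof}

In the sequel we write $\nu_d(n):=\lceil n^d/(n+1)\rceil$. This number equals $(n^d+n)/(n+1)$ for even $d$ and $(n^d+1)/(n+1)$ for odd $d$. Thus $\nu_0(n)=1$ and
\begin{align}\label{eq:recursion}
\nu_{d+1}(n)-1\ =\ n\,(\nu_d(n)-1),\qquad \nu_{d+2}(n)\ =\ n\,\nu_{d+1}(n)\qquad\text{for even }d.
\end{align}

\section{Upper bounds}\label{sec:upper}

The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:real} come from explicit tensors. The construction is Hildebrand's \cite{H07}, who used it with $n=3$. We repeat it for the convenience of the reader.

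\begin{prop}\label{prop:upper-real}
For $n\in\{3,7\}$ and $d\geq 1$ there is $T\in(\R^n)^{\otimes d}$ with $\Vert T\Vert_\infty\leq 1$ and $\Vert T\Vert^2=\nu_d(n)$.
\end{prop}

\begin{prop}\label{prop:upper-herm}
For all $n_1,\dots,n_d\geq 2$ we have $R(\bn)\geq c_d$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upper-real}]
The quaternions and the octonions have orthonormal bases $(e_g)_{g\in G}$, with $G=\mathbb{F}_2^2$ and $G=\mathbb{F}_2^3$ respectively, such that $e_0=1$ and $e_ge_h=\pm e_{g+h}$. We identify $\R^n$ with the span of the $e_g$, $g\neq 0$, and we set
\[
T(x^1,\dots,x^d)\ :=\ \big\langle e_k,\ x^1(x^2(\cdots x^d))\big\rangle,
\]
where $k=0$ for even $d$ and $k\neq 0$ for odd $d$. Since the norm is multiplicative, $\Vert T\Vert_\infty\leq 1$. Furthermore, $\Vert T\Vert^2$ is the number of ways to write $k$ as an ordered sum of $d$ non-zero elements of $G$. Summing over the characters $\chi$ of $G$, we get
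\[
\Vert T\Vert^2\ =\ \frac{1}{n+1}\Big(n^d+(-1)^d\sum_{\chi\neq 1}\chi(k)\Big)\ =\ \nu_d(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper-herm}]
Let $T=(t_{a_1\dots a_d})$ be the above tensor for $n=3$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and put
\[
W\ :=\ 2^{-d}\Big(I+\sum_{a_j=1}^3t_{a_1\dots a_d}\,\sigma_{a_1}\otimes\dots\otimes\sigma_{a_d}\Big).
\]
For a unit vector $z^j\in\C^2$ the vector $x^j=(\langle z^j,\sigma_az^j\rangle)_a\in\R^3$ has length one. Hence $\langle z,Wz\rangle=2^{-d}(1+T(x^1,\dots,x^d))\geq 0$. Also $\tr W=1$ and $\Vert W\Vert^2=2^{-d}(1+\nu_d(3))=c_d$. Embedding $\C^2$ in $\C^{n_j}$ and extending $W$ by zero preserves these three properties.
\end{proof}

\section{Lower bounds}\label{sec:lower}

By Lemma~\ref{lem:duality}, lower bounds on \eqref{eq:hratio} are upper bounds on $R(\bn)$. We begin with real tensors, where the induction is the most transparent.

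\subsection{Lower bound for real general tensors}

The following proposition gives \eqref{eq:real}. Together with Proposition~\ref{prop:upper-real}, it also gives the equality for $n=3,7$.

\begin{prop}\label{prop:lower-real}
Let $n\geq 3$ be odd and $\nu_d=\nu_d(n)$. Then $\Vert T\Vert^2\leq\nu_d\Vert T\Vert_\infty^2$ for all $T\in(\R^n)^{\otimes d}$. Moreover, for even $d$ the set $\{T:\Vert T\Vert^2>(\nu_d-1)\Vert T\Vert_\infty^2\}$ is signed.
\end{prop}

\begin{proof}
For $d=0$ the inequality is trivial and the set is $\R\setminus\{0\}$. Assume both claims for an even $d$. For a tensor $S$ of order $d+1$ consider the quadratic form
\begin{align}\label{eq:qS}
q_S(y)\ :=\ \Vert S(y)\Vert^2-(\nu_d-1)\Vert S\Vert_\infty^2\,\vert y\vert^2,\qquad y\in\R^n.
\end{align}
Since $\Vert S(y)\Vert_\infty\leq\Vert S\Vert_\infty\vert y\vert$, its eigenvalues are at most $\Vert S\Vert_\infty^2$. By the first part of Lemma~\ref{lem:sign}, at most one of them is positive. Taking the trace and using \eqref{eq:recursion}, we get $\Vert S\Vert^2\leq\nu_{d+1}\Vert S\Vert_\infty^2$. The inequality in order $d+2$ follows by summing over $n$ slices.

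For $T$ of order $d+2$ we apply the second part of Lemma~\ref{lem:sign} to the forms $q^1_{T,x}=q_{T(x,\cdot)}$ and $q^2_{T,y}=q_{T(\cdot,y)}$. If $T\notin\mathcal{U}_1$, then $q_{T(x,\cdot)}\leq 0$ for some unit vector $x$, and so $\Vert T(x,\cdot)\Vert^2\leq(\nu_{d+1}-1)\Vert T\Vert_\infty^2$. Completing $x$ to an orthonormal basis, we obtain $\Vert T\Vert^2\leq(\nu_{d+2}-1)\Vert T\Vert_\infty^2$. Thus the set in question is contained in $\mathcal{U}_1$, and it is signed.
\end{proof}

\subsection{Lower bounds for Hermitian tensors of order two and three}

For a format $\bn'$ we consider the symmetric set
\begin{align*}
\Xi(\bn')\ :=\ \big\{V-V'\,:\,V,V'\in\cP(\bn'),\ \Vert V-V'\Vert^2>(\tr V)^2+(\tr V')^2\big\}.
\end{align*}

\begin{prop}\label{prop:hook}
If $R(\bn')=1$ and $\Xi(\bn')$ is signed, then $R(n,\bn')=1$ for every $n$.
\end{prop}

\begin{prop}\label{prop:xi}
If $n_1,n_2\geq 2$ and $n_1n_2\leq 6$, then $\Xi(n_1,n_2)$ is signed.
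\end{prop}

For a single factor, $\cP$ is the cone of positive semidefinite matrices, so $R=1$ and $\Xi=\emptyset$. Thus Proposition~\ref{prop:hook} recovers the theorem of Gurvits and Barnum \cite{GB02}, and a second application of it gives a result for three factors:
\begin{align}\label{eq:small}
R(n_1,n_2)=1\ \text{ for all }n_1,n_2,\qquad R(n_1,n_2,n_3)=1\ \text{ if }n_1n_2\leq 6.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:hook}]
Rank-one projections show that $R\geq 1$. Let $W\in\cP(n,\bn')$ have marginal $\rho$ on the first factor. We must show that $\Vert W\Vert\leq\tr W$, and by adding a small multiple of $I$ we may assume that $\rho$ is invertible. Consider the quadratic form
\[
q(Y)\ :=\ \Vert W(Y)\Vert^2-\tr(\rho Y\rho Y),\qquad Y\in\Herm(n).
\]
Since $\sum_YY\rho Y=(\tr\rho)I$ for an orthonormal basis of $\Herm(n)$, the trace of $q$ equals $\Vert W\Vert^2-(\tr W)^2$. We use two properties of $q$.
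\begin{enumerate}
\item[(a)] We have $q(xx^*)\leq 0$ for all $x\in\C^n$, because $R(\bn')=1$.
\item[(b)] Call $Y$ \emph{split} if it has at most one positive and at most one negative eigenvalue. On any real linear space of split matrices, $q$ has at most one positive eigenvalue.
\end{enumerate}
To see (b), note that $\rho^{1/2}Y\rho^{1/2}$ is split together with $Y$. Its spectral decomposition gives $Y=Y_+-Y_-$ with $Y_\pm\succeq 0$ and $\tr(\rho Y\rho Y)=(\tr\rho Y_+)^2+(\tr\rho Y_-)^2$. Hence $q(Y)>0$ implies $W(Y)\in\Xi(\bn')$, and Lemma~\ref{lem:sign} applies.

For a subspace $U\subseteq\C^n$ let $\Herm(U)$ be the space of Hermitian matrices supported on $U$. We show by induction on $\dim U$ that $q$ has non-positive trace on $\Herm(U)$. For $\dim U\leq 1$ this is (a). Otherwise, write $[x,y]:=(xy^*+yx^*)/\sqrt2$ and choose an orthonormal pair $x,y\in U$ that maximizes $q([x,y])$. Let $P$ be the span of $x$ and $y$, and let $U':=U\cap P^\perp$. We have an orthogonal decomposition
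\[
\Herm(U)\ =\ \Herm(P)\ \oplus\ [x,U']\ \oplus\ [y,U']\ \oplus\ \Herm(U').
\]
The map $v\mapsto[x,v]$ is a real linear isometry from $U\cap x^\perp$ onto a space of split matrices. By the choice of the pair, $[x,y]$ is an eigenvector for the largest eigenvalue of $q$ on this space. By (b), $q\leq 0$ on its orthogonal complement, and in particular on $[x,U']$. For the same reason $q\leq 0$ on $[y,U']$.

The traceless matrices in $\Herm(P)$ are split. By (b), they have an orthonormal basis $Y_1,Y_2,Y_3$ with $q(Y_1)\leq 0$ and $q(Y_2)\leq 0$. We complete it by $Y_0:=(xx^*+yy^*)/\sqrt2$. The matrices $Y_0\pm Y_3$ are positive semidefinite of rank one, so (a) gives
\[
q(Y_0)+q(Y_3)\ =\ \tfrac12\big(q(Y_0+Y_3)+q(Y_0-Y_3)\big)\ \leq\ 0.
\]
Thus the trace of $q$ on $\Herm(P)$ is non-positive. The induction hypothesis handles $\Herm(U')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:xi}]
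Let $\Gamma$ denote the transposition of the second factor. It is a self-adjoint isometry that preserves the trace. By the theorems of St{\o}rmer \cite{St} and Woronowicz \cite{Wo}, for $n_1n_2\leq 6$ every $V\in\cP(n_1,n_2)$ has the form $A+B^\Gamma$ with $A,B\succeq 0$. The function
\[
s(H)\ :=\ \lambda_{\max}(H)+\lambda_{\min}(H)-\lambda_{\max}(H^\Gamma)-\lambda_{\min}(H^\Gamma)
\]
is continuous and odd, so it suffices to show that it has no zero in $\Xi(n_1,n_2)$.

Suppose that $s(H)=0$. Then the intervals $[\lambda_{\min},\lambda_{\max}]$ of $H$ and of $H^\Gamma$ have the same midpoint, so one of them, say $[\ell,u]$, contains the other. It follows that $\ell\tr V\leq\langle H,V\rangle\leq u\tr V$ for all $V\in\cP(n_1,n_2)$. Moreover, $\ell^2+u^2\leq\Vert H\Vert^2$. For any decomposition $H=V-V'$ with $V,V'\in\cP(n_1,n_2)$ we therefore get
\[
\Vert H\Vert^2\ \leq\ u\tr V-\ell\tr V'\ \leq\ \Vert H\Vert\sqrt{(\tr V)^2+(\tr V')^2}.
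\]
Hence $H\notin\Xi(n_1,n_2)$.
\end{proof}

\subsection{Lower bounds for qubits}

In this subsection all $n_j=2$, and we write $\nu_d=\nu_d(3)$ and $\cP_d=\cP(2,\dots,2)$. We follow the proof of Proposition~\ref{prop:lower-real}. The new difficulty is that $\cP_d$ has no central symmetry, so the components of a tensor along the identity must be controlled.

We identify $x\in\R^3$ with the matrix $x_1\sigma_1+x_2\sigma_2+x_3\sigma_3$, so that $tI+x\succeq 0$ exactly when $t\geq\vert x\vert$. For a Hermitian tensor $H$ of order $d$ we define
\begin{align*}
Q(H)\ &:=\ 2^d\Vert H\Vert^2-(\tr H)^2,\\
\bnorm{H}\ &:=\ \min\{\tr W+\tr W'\,:\,H=W-W',\ W,W'\in\cP_d\}.
\end{align*}
The second expression is a norm, and it equals the trace on $\cP_d$. The quadratic form $Q$ is positive semidefinite: with $\sigma_0=I$, it is the sum of the squares of the numbers $\tr(H\,\sigma_{a_1}\otimes\dots\otimes\sigma_{a_d})$ over $(a_1,\dots,a_d)\neq(0,\dots,0)$. We also define $b(H)\in\R^3$ by $b(H)\cdot x=\tr H(x)$. It satisfies $\vert b(H)\vert\leq\bnorm{H}$, because $\tr W(I\pm x)\geq 0$ for $W\in\cP_d$ and $\vert x\vert=1$. For any orthonormal basis $x^1,x^2,x^3$ of $\R^3$ we have
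\begin{align}\label{eq:split}
Q(H)\ =\ Q(H(I))+\sum_{a=1}^3Q(H(x^a))+\vert b(H)\vert^2.
\end{align}

\begin{prop}\label{prop:qubits}
For every $d\geq 2$ and every Hermitian tensor $H$ on $d$ qubits,
\begin{align}\label{eq:A}
Q(H)\ \leq\ \nu_d\,\bnorm{H}^2.
\end{align}
In particular, $R(2,\dots,2)=c_d$. Moreover, for even $d$ the set
\[
\Omega_d\ :=\ \big\{H\,:\,Q(H)>(\nu_d-1)\bnorm{H}^2+\gamma_d(\tr H)^2\big\}
\]
is signed, where $\gamma_2=1$ and $\gamma_d=3$ for $d\geq 4$.
\end{prop}

The proof uses the following estimate for slices, in which $\times$ is the cross product.

\begin{lem}\label{lem:slice}
For $H$ of order at least two and a unit vector $x\in\R^3$ we have
\[
\bnorm{H(x)}^2\ \leq\ \bnorm{H}^2-\vert b(H)\times x\vert^2.
\]
\end{lem}

\begin{proof}
Let first $H=W$ be block-positive. For $v\perp x$ put $Z:=\sqrt{1+\vert v\vert^2}\,I+v$. Then $Z\pm x\succeq 0$ and $W(x)=\frac12W(Z+x)-\frac12W(Z-x)$. Hence
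\[
\bnorm{W(x)}\ \leq\ \tr W(Z)\ =\ \sqrt{1+\vert v\vert^2}\,\tr W+b(W)\cdot v.
\]
The infimum of the right-hand side over $v\perp x$ is $\sqrt{(\tr W)^2-\vert b(W)\times x\vert^2}$, as required.

In general, write $H=W-W'$ with $\bnorm{H}=\tr W+\tr W'$. The vectors $(\bnorm{W(x)},\,b(W)\times x)$ and $(\bnorm{W'(x)},\,-b(W')\times x)$ in $\R^4$ have lengths at most $\tr W$ and $\tr W'$. The claim follows by adding them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qubits}]
Since $\sqrt Q$ is a seminorm, it is enough to prove \eqref{eq:A} for $W\in\cP_d$ with $\tr W=1$. For such $W$ it says that $\Vert W\Vert^2\leq c_d$, which gives the value of $R$ by Proposition~\ref{prop:upper-herm}.

For $d=2$ we have $\nu_2=3$, and \eqref{eq:A} follows from \eqref{eq:small}. If $H=V-V'$ attains $\bnorm{H}$, then the inequality that defines $\Omega_2$ reads
\[
\Vert H\Vert^2\ >\ \tfrac12\big(\bnorm{H}^2+(\tr H)^2\big)\ =\ (\tr V)^2+(\tr V')^2.
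\]
So $\Omega_2\subseteq\Xi(2,2)$ is signed by Proposition~\ref{prop:xi}.

Assume now both claims for an even $d\geq 2$. Put $\nu:=\nu_d$, $\gamma:=\gamma_d$ and $\nu':=\nu_{d+1}=3\nu-2$, so that $\nu_{d+2}=3\nu'$. Since $\nu_2=3$ and $\nu_4=21$, we have
\begin{align}\label{eq:numerics}
\nu\geq 3,\qquad \nu'\geq 7,\qquad \nu\geq\gamma+2.
\end{align}
For a Hermitian tensor $G$ of order $d+1$ consider the quadratic form on $\R^3$
\[
q_G(y)\ :=\ Q(G(y))-(\nu-1)\big(\bnorm{G}^2\vert y\vert^2-\vert b(G)\times y\vert^2\big)-\gamma\,(b(G)\cdot y)^2.
\]
By Lemma~\ref{lem:slice}, $q_G(y)>0$ implies $G(y)\in\Omega_d$.

\medskip\noindent\emph{Step 1: inequality \eqref{eq:A} in order $d+1$.}
Let $W\in\cP_{d+1}$ with $\tr W=1$. By Lemma~\ref{lem:sign} there is an orthonormal basis $y^1,y^2,y^3$ with $q_W(y^1)\leq 0$ and $q_W(y^2)\leq 0$. Write $\vert b(W)\vert^2=u+v$, where $v:=(b(W)\cdot y^3)^2$. Then
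\begin{align*}
Q(W(y^1))+Q(W(y^2))\ &\leq\ (\nu-1)(2-u-2v)+\gamma u,\\
Q(W(I))+Q(W(y^3))\ =\ \frac12\sum_\pm Q(W(I\pm y^3))\ &\leq\ \nu(1+v),
\end{align*}
where the second line is \eqref{eq:A} for $W(I\pm y^3)\in\cP_d$. By \eqref{eq:split} and \eqref{eq:numerics},
\[
Q(W)\ \leq\ 3\nu-2-(\nu-2-\gamma)u-(\nu-3)v\ \leq\ \nu'.
\]

\medskip\noindent\emph{Step 2: inequality \eqref{eq:A} in order $d+2$.}
Let $W\in\cP_{d+2}$ with $\tr W=1$, and choose an orthonormal basis such that $b=b(W)$ is a multiple of $x^3$. By Step~1 and Lemma~\ref{lem:slice}, $Q(W(x^a))\leq\nu'(1-\vert b\vert^2)$ for $a=1,2$. As above, $Q(W(I))+Q(W(x^3))\leq\nu'(1+\vert b\vert^2)$. Hence $Q(W)\leq 3\nu'-(\nu'-1)\vert b\vert^2\leq\nu_{d+2}$.

\medskip\noindent\emph{Step 3: the set $\Omega_{d+2}$ is signed.}
We apply the second part of Lemma~\ref{lem:sign} to the forms $q^1_{H,x}=q_{H(x,\cdot)}$ and $q^2_{H,y}=q_{H(\cdot,y)}$. It suffices to show that $\Omega_{d+2}\subseteq\mathcal{U}_1\cup\,\mathcal{U}_2$. So let $H\notin\mathcal{U}_1\cup\,\mathcal{U}_2$ have order $d+2$, with $\bnorm{H}=1$ and $\mu:=\tr H$. We have to prove that
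\begin{align}\label{eq:goal}
Q(H)\ \leq\ 3\nu'-1+3\mu^2.
\end{align}
Write $H=tW-t'W'$, where $W,W'\in\cP_{d+2}$ have trace one, $t,t'\geq 0$ and $t+t'=1$. Put
\[
S\ :=\ tW+t'W',\qquad E\ :=\ \sqrt{tt'}\,(W+W').
\]
A direct check shows that, for every quadratic form $\phi$,
\begin{align}\label{eq:identities}
\phi(H)+\phi(E)\ =\ t\phi(W)+t'\phi(W'),\qquad\text{and that}\qquad S\ =\ \mu H+2\sqrt{tt'}\,E.
\end{align}
We write $b_1$ and $b_2$ for the vector $b$ taken with respect to the first and the second factor.

Since $H\notin\mathcal{U}_1$, there is a unit vector $x$ such that $q_G\leq 0$ for $G:=H(x,\cdot)$. Taking the trace of $q_G$ and using \eqref{eq:split} and \eqref{eq:numerics}, we get
\[
Q(G)\ \leq\ Q(G(I))+3(\nu-1)\bnorm{G}^2-(2\nu-3-\gamma)\vert b(G)\vert^2\ \leq\ Q(G(I))+(\nu'-1)\bnorm{G}^2.
\]
By Lemma~\ref{lem:slice} and convexity,
\[
\bnorm{G}^2\ \leq\ t\bnorm{W(x,\cdot)}^2+t'\bnorm{W'(x,\cdot)}^2\ \leq\ 1-p,\qquad p:=t\vert b_1(W)\times x\vert^2+t'\vert b_1(W')\times x\vert^2.
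\]
Also $G(I)=H(x,I)$, and \eqref{eq:split} applied to $H(\cdot,I)$ gives $Q(H(x,I))+\vert b_1(H)\vert^2\leq Q(H(\cdot,I))$. Altogether,
\begin{align}\label{eq:low}
Q(H(x,\cdot))+\vert b_1(H)\vert^2\ \leq\ (\nu'-1)(1-p)+Q(H(\cdot,I)).
\end{align}

We now estimate the other two slices. Complete $x$ to an orthonormal basis $x,x',x''$, let $Z$ run over the four positive semidefinite matrices $I\pm x'$, $I\pm x''$, and put
\[
\Sigma\ :=\ \frac12\sum_ZQ(H(Z,\cdot))\ =\ Q(H(x',\cdot))+Q(H(x'',\cdot))+2Q(H(I,\cdot)).
\]
We bound $\Sigma$ in two ways by means of Step~1. First, $\bnorm{H(Z,\cdot)}\leq\tr S(Z,\cdot)$, and so
\[
\Sigma\ \leq\ \nu'\big(2+\vert b_1(S)\vert^2\big).
\]
Second, $\frac12\sum_ZQ(E(Z,\cdot))\geq 2Q(E(I,\cdot))\geq 2\vert b_2(E)\vert^2$, and so the first identity in \eqref{eq:identities} gives
\[
\Sigma+2\vert b_2(E)\vert^2\ \leq\ \frac12\sum_Z\big(t\,Q(W(Z,\cdot))+t'Q(W'(Z,\cdot))\big)\ \leq\ \nu'(2+p).
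\]
We average these two bounds with weights $1/\nu'$ and $1-1/\nu'\geq 6/7$, and obtain
\begin{align}\label{eq:high}
\Sigma\ \leq\ 2\nu'+(\nu'-1)p+\vert b_1(S)\vert^2-\tfrac{12}{7}\vert b_2(E)\vert^2.
\end{align}
When \eqref{eq:low} and \eqref{eq:high} are added, $p$ cancels, and by \eqref{eq:split} the result is
\[
Q(H)+Q(H(I,\cdot))\ \leq\ 3\nu'-1+Q(H(\cdot,I))+\vert b_1(S)\vert^2-\tfrac{12}{7}\vert b_2(E)\vert^2.
\]
Since $H\notin\mathcal{U}_2$, the same inequality holds with the first two factors exchanged. The mean of the two inequalities is
\[
Q(H)\ \leq\ 3\nu'-1+\frac12\sum_{i=1}^2\Big(\vert b_i(S)\vert^2-\tfrac{12}{7}\vert b_i(E)\vert^2\Big).
\]
Finally, $\vert b_i(H)\vert\leq 1$ and $2\sqrt{tt'}\leq 1$, so the second identity in \eqref{eq:identities} yields
\[
\vert b_i(S)\vert^2\ \leq\ \big(\vert\mu\vert+\vert b_i(E)\vert\big)^2\ \leq\ 3\mu^2+\tfrac32\vert b_i(E)\vert^2.
\]
As $\frac32<\frac{12}{7}$, this proves \eqref{eq:goal} and completes the induction.
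\end{proof}

\section{Estimates for large \texorpdfstring{$d$}{d}}\label{sec:large}

It remains to pass from qubits to arbitrary dimensions. We do this one factor at a time.

\begin{prop}\label{prop:reduction}
Let $\bn=(n_1,\bn')$ have at least two entries, all of them at least $2$. If $R(\bn)>\frac{11}{8}R(\bn')$, then every maximizer in \eqref{eq:R} is supported on $U\otimes\C^{\bn'}$ for some plane $U\subseteq\C^{n_1}$. In particular, in any case,
\begin{align}\label{eq:reduction}
R(n_1,\bn')\ \leq\ \max\Big\{R(2,\bn'),\ \frac{11}{8}R(\bn')\Big\}.
\end{align}
\end{prop}

We deduce this from a lemma on quadratic forms over the simplex $\Delta:=\{p\in\R^k:p_i\geq 0,\ \sum_ip_i=1\}$. Such forms also occur in \cite[Lemma~3]{GB05}. The idea of examining the support of a maximizer goes back to Motzkin and Straus \cite{MS}.

\begin{lem}\label{lem:simplex}
Let $k\geq 3$ and $\alpha_1,\dots,\alpha_k\in[0,1]$. Let $B$ be a real symmetric $k\times k$ matrix with zero diagonal such that $p^TBp\leq 1$ for all $p\in\Delta$. If
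\[
F(p)\ :=\ \sum_{i=1}^k\alpha_ip_i^2+p^TBp
\]
attains its maximum over $\Delta$ at a point $\rho$ all of whose coordinates are positive, then $F(\rho)\leq\frac{11}{8}$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:simplex}]
Suppose that $F(\rho)=1+h$ with $h>\frac38$. Write $\rho^TB\rho=1-s^2$ with $s\geq 0$, and put $u_i:=\alpha_i\rho_i\in[0,\rho_i]$. The first and second order conditions at the interior maximum give
\begin{align}\label{eq:KKT}
u_i+(B\rho)_i\ =\ 1+h,\qquad 2B_{ij}\ \geq\ \alpha_i+\alpha_j\quad(i\neq j).
\end{align}
By homogeneity, $p^TBp\leq(\sum_ip_i)^2$ for all non-negative vectors $p$. The choice $p=e_i+e_j$ gives $B_{ij}\leq 2$. The choice $p=\rho+\tau e_i$ gives $(B\rho)_i\leq 1+(s^2+\tau^2)/(2\tau)$ for all $\tau>0$, and hence $(B\rho)_i\leq 1+s$. Therefore
\begin{align}\label{eq:ui}
\rho_i\ \geq\ u_i\ \geq\ h-s\qquad\text{for all }i.
\end{align}
We may assume that $a:=\rho_1$ is the largest coordinate of $\rho$.

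Let first $a\leq\frac12$, and let $m$ be the smallest coordinate. From $\sum_i(\rho_i-m)(\frac12-\rho_i)\geq 0$ and $k\geq 3$ we get $\sum_i\rho_i^2\leq(1-m)/2$. So, by \eqref{eq:ui},
\[
h+s^2\ =\ F(\rho)-\rho^TB\rho\ \leq\ \sum_i\rho_i^2\ \leq\ \frac{1-h+s}{2}.
\]
This says that $(s-\frac14)^2+\frac32(h-\frac38)\leq 0$, which is a contradiction.

Let now $a>\frac12$. By \eqref{eq:KKT} we have $1+h\leq a+2(1-a)$, and so $a<\frac58$. By \eqref{eq:KKT}, \eqref{eq:ui} and $k\geq 3$,
\[
\sum_{\substack{i,j\geq 2\\ i\neq j}}B_{ij}\rho_i\rho_j\ \geq\ \sum_{\substack{i,j\geq 2\\ i\neq j}}u_i\rho_j\ \geq\ (k-2)(1-a)\min_iu_i\ \geq\ (h-s)(1-a).
\]
The remaining terms of $\rho^TB\rho$ sum to $2a(B\rho)_1\geq 2a(1+h-a)$. Hence
\begin{align*}
1\ &\geq\ s^2+2a(1+h-a)+(h-s)(1-a)\\
&\geq\ 2a(1-a)+h(1+a)-\tfrac14(1-a)^2&&\text{(minimum over $s$)}\\
&>\ 1+\tfrac18(2a-1)(7-9a)&&(h>\tfrac38).
\end{align*}
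This is impossible for $\frac12<a<\frac58$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $W$ be a maximizer and $K:=R(\bn')$. Choose an orthonormal basis of $\C^{n_1}$ in which the marginal of $W$ is diagonal, with non-zero eigenvalues $\rho_1,\dots,\rho_k$, and write $W=\sum_{i,j}e_ie_j^*\otimes W_{ij}$.

If $i>k$, then $W_{ii}\in\cP(\bn')$ has trace zero, so $W_{ii}=0$. For every product vector $z\in\C^{\bn'}$ the matrix $(\langle z,W_{jl}z\rangle)_{j,l}$ is positive semidefinite, so its $i$th row and column vanish. Hence $W_{ij}=W_{ji}=0$ for all $j$. Thus $W$ is supported on $\C^k\otimes\C^{\bn'}$, and it suffices to show that $k\geq 3$ implies $\Vert W\Vert^2\leq\frac{11}{8}K$.

For $i,j\leq k$ put $V_{ij}:=W_{ij}/\sqrt{\rho_i\rho_j}$, so that $\tr V_{ij}=\delta_{ij}$. Define
\[
\alpha_i:=\frac{\Vert V_{ii}\Vert^2}{K},\qquad B_{ij}:=\frac{\Vert V_{ij}\Vert^2}{K}\quad(i\neq j),\qquad B_{ii}:=0.
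\]
Since $V_{ii}\in\cP(\bn')$ has trace one, $\alpha_i\leq 1$. More generally, for $p\in\Delta$ and real $\theta_1,\dots,\theta_k$ the operator $\sum_{i,j}\sqrt{p_ip_j}\,e^{\mathrm{i}(\theta_j-\theta_i)}V_{ij}$ is a slice $W(xx^*)$ of trace one, so its squared norm is at most $K$. The characters $e^{\mathrm{i}(\theta_j-\theta_i)}$, $i\neq j$, are non-trivial and pairwise distinct. Averaging over the $\theta_i$ therefore gives
\[
\Big\Vert\sum_ip_iV_{ii}\Big\Vert^2+K\,p^TBp\ \leq\ K,
\]
and so $p^TBp\leq 1$ on $\Delta$.

Finally, the operator $W^p:=\sum_{i,j}\sqrt{p_ip_j}\,e_ie_j^*\otimes V_{ij}$ equals $(D\otimes I)W(D\otimes I)$ for a real diagonal matrix $D$. So it is block-positive. It has trace one and $\Vert W^p\Vert^2=KF(p)$. As $W^\rho=W$ is a maximizer, $F$ attains its maximum over $\Delta$ at $\rho=(\rho_1,\dots,\rho_k)$. For $k\geq 3$, Lemma~\ref{lem:simplex} gives $\Vert W\Vert^2\leq\frac{11}{8}K$, as desired.
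\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:duality} and Proposition~\ref{prop:upper-herm}, we only need upper bounds on $R(\bn)$ and a description of the maximizers. With $\nu=\nu_{d-1}(3)$, the quotient $c_d/c_{d-1}$ equals $\frac{3\nu+1}{2\nu+2}$ for even $d$ and $\frac{3\nu-1}{2\nu+2}$ for odd $d$. Since $\nu_3(3)=7$ and $\nu_4(3)=21$, we get
\begin{align}\label{eq:growth}
c_2=c_3=1,\qquad c_4=\tfrac{11}{8},\qquad c_d>\tfrac{11}{8}\,c_{d-1}\quad\text{for }d\geq 5.
\end{align}

Let $R_d$ be the supremum of $R(\bn)$ over all formats of order $d$. If $R(\bn)>\frac{11}{8}R_{d-1}$, then Proposition~\ref{prop:reduction} applies to each of the $d$ factors. In this case every maximizer is supported on a tensor product of planes, and $R(\bn)=c_d$ by Proposition~\ref{prop:qubits}. Hence
\begin{align}\label{eq:Rd}
R_d\ \leq\ \max\big\{c_d,\ \tfrac{11}{8}R_{d-1}\big\}.
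\end{align}
By \eqref{eq:small} we have $R_2=1$. So \eqref{eq:growth} and \eqref{eq:Rd} give, by induction,
\[
R_d\ \leq\ \max\big\{c_d,\ (\tfrac{11}{8})^{d-2}\big\},\qquad d\geq 2.
\]
By \eqref{eq:growth}, the sequence $c_d/(\frac{11}{8})^{d-2}$ is non-decreasing for $d\geq 3$. Moreover,
\[
c_8=\tfrac{821}{128}<6.5<(\tfrac{11}{8})^6,\qquad (\tfrac{11}{8})^7<9.3<\tfrac{2461}{256}=c_9.
\]
This proves \eqref{eq:rest} for $d\leq 8$ and \eqref{eq:main} for $d\geq 9$. For $d\geq 9$ we also get $R(\bn)=c_d>\frac{11}{8}R_{d-1}$, which yields the claim about minimizers.

It remains to treat the case $n_1n_2\leq 6$, where we use induction on $n_1+\dots+n_d$. If $d\leq 3$, the claim is \eqref{eq:small}. If $n_d=2$, it is Proposition~\ref{prop:qubits}. Otherwise $d\geq 4$ and $n_d\geq 3$, and the induction hypothesis applies to the formats $(2,n_1,\dots,n_{d-1})$ and $(n_1,\dots,n_{d-1})$. Then \eqref{eq:reduction} for the last factor and \eqref{eq:growth} give $R(\bn)\leq\max\{c_d,\frac{11}{8}c_{d-1}\}=c_d$.
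\end{proof}

\begin{remark}
By \eqref{eq:growth} we have $c_d\geq(\frac{11}{8})^{d-3}$. If $R_3=1$, then \eqref{eq:growth} and \eqref{eq:Rd} give $R_d=c_d$ for all $d\geq 2$. This justifies Remark~\ref{rem:open}.
\end{remark}

\appendix
\section{Appendix}

We complete the proof of Theorem~\ref{thm:real} by showing that equality in \eqref{eq:real} forces $n\in\{3,7\}$. We use the Hurwitz--Radon theorem \cite{Shapiro}. It states that if $m$ is an odd multiple of $2^{4a+b}$ with $0\leq b\leq 3$, then a linear family of real skew-symmetric $m\times m$ matrices with $J(x)^2=-\vert x\vert^2I$ has dimension at most $8a+2^b-1$.

Call a tensor $T$ of order $d$ \emph{extremal} if $\Vert T\Vert_\infty=1$ and $\Vert T\Vert^2=\nu_d(n)$. By the proof of Proposition~\ref{prop:lower-real}, an extremal tensor has an extremal slice. Indeed, for even $d$ all slices at unit vectors are extremal, and for odd $d$ the form \eqref{eq:qS} has eigenvalues $1,0,\dots,0$. So we may assume that $d=3$. In a suitable orthonormal basis, the $n\times n$ matrices $T(x)$ then satisfy
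\[
\Vert T(x)\Vert^2\ =\ (n-1)\vert x\vert^2+x_1^2.
\]
The contraction $T(e_1)$ has squared norm $n$, so it is orthogonal, and we may assume that $T(e_1)=I$. Let $x\perp e_1$ and $y$ be unit vectors. Since $\vert\cos\theta+\sin\theta\,y^TT(x)y\vert\leq 1$ for all $\theta$, the matrix $T(x)$ is skew-symmetric. As $n$ is odd, it is singular, and so its singular values are $1,\dots,1,0$. Therefore, for non-zero $x\in e_1^\perp$, the matrix
\[
M(x)\ :=\ \vert x\vert^2I+T(x)^2
\]
is $\vert x\vert^2$ times the orthogonal projection onto the line $\ker T(x)$. It is a symmetric matrix of quadratic forms that has rank one. By unique factorization, $M=c\,vv^T$, where $c$ is a form, $v$ is a vector of forms of a common degree, and $\deg c+2\deg v=2$.

If $v$ is constant, then the restrictions of the $T(x)$ to $v^\perp$ form a family as above of dimension $n-1$ with $m=n-1$, which is impossible. So $v$ is linear, and we may take $c=1$. Then $T(x)v(x)=0$ and $\vert v(x)\vert=\vert x\vert$, and hence
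\[
J(x)\ :=\ \begin{pmatrix}T(x)&v(x)\\-v(x)^T&0\end{pmatrix}\qquad\text{satisfies}\qquad J(x)^2\ =\ -\vert x\vert^2I.
\]
This is a family of dimension $m-2$ with $m=n+1\geq 4$. By the Hurwitz--Radon theorem, $m=4$ or $m=8$. \qed

\end{document}
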